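# The Noise Cost of Exceeding the Separable Rank Limit in Tucker Hyperspectral Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. showed that hyperspectral super-resolution under a non-separable blur is exact when the spatial Tucker ranks $L_1,L_2$ are small relative to the size $m_1\times m_2$ of the hyperspectral image. We determine what larger ranks cost when that image is noisy. We assume that a noiseless multispectral image reveals the spatial subspaces and has fewer bands than the spectral rank. The minimax noise gain is then governed by the smallest singular value of a weighted sum of Kronecker products. For generic factors and $L_1L_2\le m_1m_2$, we find the order of every singular value of such a sum as its weights separate. The exponent of the smallest one depends on the dimensions only through the simplest fraction between $L_1/m_1$ and $m_2/L_2$, and a weighted Stern–Brocot recursion computes it. For random subspaces and any kernel no wider than the downsampling factor, this gives the noise gain up to a kernel-independent factor. For an anisotropic Gaussian kernel whose cross term $\varepsilon$ tends to zero, it gives the exact exponent for generic subspaces, with restrictions for wider kernels. In the geometry of Wang et al., the ranks $(32,32)$, $(64,16)$, and $(33,31)$ have gains of order $1$, $|\varepsilon|^{-1}$, and $|\varepsilon|^{-5}$.

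**Index Terms.** Image fusion, hyperspectral super-resolution, Kronecker rank, minimax lower bound, quiver representations, Stern–Brocot tree.

## 1 Introduction

Hyperspectral super-resolution (HSR) estimates a super-resolution image (SRI) from a blurred and downsampled hyperspectral image (HSI) and a multispectral image (MSI) with few bands. Tensor models are popular for this task because they come with recovery guarantees [2]–[5]. Most of these guarantees assume a separable blur. For the Tucker model with spectral rank above the number of MSI bands, Prévost et al. [3] showed that a separable blur allows recovery only if $L_1\le m_1$ and $L_2\le m_2$. We call this the *separable rank limit*.

Wang et al. [1] removed the separability assumption. They wrote the spatial degradation as a sum of Kronecker products, identified the number of terms with the rank of the kernel $\mathbf\Phi$, and proved a recovery theorem. Its hypotheses force $L_i\le m_i/\operatorname{rank}\mathbf\Phi$. For their $9\times9$ anisotropic Gaussian kernels (AGKs) and $32\times32$ HSIs, this means $L_i\le3$.

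Without noise, the room for improvement is a question about the generic rank of a sum of Kronecker products, which has been studied in other fields. Gesmundo, Lysikov, and Steffan [6] computed this rank in most cases. Coskun, Huizenga, and Kopper [7, Thm. 1.7] proved a maximal-rank statement for general Kronecker modules, one of which is semistable. These results show that additional terms can make recovery possible even beyond the separable rank limit.

However, rank counts all terms equally, whereas the singular values of an AGK decay quickly. The condition numbers reported in [1] reach $4.4\times10^{13}$. How much noise amplification must be accepted in order to use the weak terms? Is it determined by the number of unknowns, or by the weakest term that is needed? We show that it is determined by neither, and that the answer is arithmetic. Our contributions are as follows.

- For generic factors, arbitrary weights, and $L_1L_2\le m_1m_2$, we determine the order as $\varepsilon\to0$ of every singular value of $\mathbf G\mapsto\sum_r\varepsilon^{w_r}\mathbf A_r\mathbf G\mathbf B_r$. The smallest has order $\varepsilon^{\Gamma_w(\tau)}$. Here $\tau$ is the simplest fraction in $[L_1/m_1,\,m_2/L_2]$, and $\Gamma_w$ is given by a finite recursion.
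- For uniformly random subspaces and every kernel no wider than the downsampling factor, we obtain the minimax noise gain, with high probability, up to a factor that does not depend on the kernel.
- For generic subspaces and an AGK with cross term $\varepsilon\to0$, we obtain the exact exponent of the gain when the kernel is no wider than the downsampling factor. For wider kernels, apart from finitely many Gaussian widths, we obtain every exponent below an explicit cutoff. In the geometry of [1], the cutoff is $7$ and no width is excluded.
- For the weights of an AGK and $L_1>m_1$, we show that $\Gamma_w(\tau)\ge\lceil\log_2(m_2/(m_2-L_2))\rceil$. We give a range in which equality holds, and an upper bound of the same worst-case order when there are at least three terms and $L_1\le2m_1$.

Whether $\Gamma_w(\tau)$ is finite is the rank question of [6], [7], and we do not claim that part as new. To our knowledge, the exponents have not been determined before.

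The proof uses the theory of quiver semi-invariants [8]–[11]. Graded representations, the gluing of stable ones, and their attracting sets come from torus localization on quiver moduli [12], [13]. Diagonal rescaling is a standard way to expose orders of minors and of singular values [14], [15]; the difficulty here is to find bases and scalings that work. Weighted mediants, with a different rule for the weights, define the $q$-deformed rationals of [16].

Sec. 2 gives the background, and Sec. 3 states the main results. Sec. 4 evaluates and bounds the exponent, Sec. 5 works through the geometry of [1], and Sec. 6 concludes. The proofs are in Sec. 7.

## 2 Background

### 2.1 Notation

We write $\times_n$ for the mode-$n$ product and $\mathbf Y_{[n]}$ for the mode-$n$ unfolding of a tensor $\mathcal Y$. Spaces of matrices and tensors carry the Frobenius norm. A linear map on an $N$-dimensional space has $N$ singular values, some of which may be zero.

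The relation $x\asymp y$ means that $x/y$ lies between two positive constants for all sufficiently small $|\varepsilon|>0$. The constants may depend on everything except $\varepsilon$. We read $x\asymp\varepsilon^{\infty}$ as $x=0$ and $x\asymp|\varepsilon|^{-\infty}$ as $x=\infty$. "Almost every" refers to Lebesgue measure.

### 2.2 The HSR Model

The SRI is
$$\mathcal Z=\mathcal G\times_1\mathbf U_1\times_2\mathbf U_2\times_3\mathbf U_3\in\mathbb R^{M_1\times M_2\times S},$$
where $\mathcal G\in\mathbb R^{L_1\times L_2\times C}$ and the factors have full column rank. The MSI is $\mathcal Y=\mathcal Z\times_3\mathbf R$, with $\mathbf R\in\mathbb R^{s\times S}$.

Let $M_i=dm_i$, where $d$ is the downsampling factor. The HSI $\mathcal X$ is obtained by applying to each band $\mathbf Z$ the map
$$\mathsf D_{\mathbf\Phi}(\mathbf Z)[n,n']=\sum_{l,l'}\mathbf\Phi[l,l']\,\mathbf Z[dn+l,\,dn'+l'].$$
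The indices of $\mathbf Z$ are periodic, and $l,l'$ run over $\phi$ consecutive integers.

For a vector $\mathbf v$ of length $\phi$, define $\mathbf P_i(\mathbf v)\in\mathbb R^{m_i\times M_i}$ by $(\mathbf P_i(\mathbf v)\mathbf x)[n]=\sum_l\mathbf v[l]\,\mathbf x[dn+l]$. If $\mathbf\Phi=\sum_rc_r\mathbf u_r\mathbf v_r^T$, then, as in [1],
$$\mathsf D_{\mathbf\Phi}(\mathbf U_1\mathbf G\mathbf U_2^T)=\sum_rc_r\mathbf A_r\mathbf G\mathbf B_r,\qquad \mathbf A_r=\mathbf P_1(\mathbf u_r)\mathbf U_1,\quad \mathbf B_r=(\mathbf P_2(\mathbf v_r)\mathbf U_2)^T.\tag{2.1}$$
Here $\mathbf A_r$ is $m_1\times L_1$ and $\mathbf B_r$ is $L_2\times m_2$.

**Assumption 2.1.** *We have $\operatorname{rank}\mathbf Y_{[1]}=L_1$, $\operatorname{rank}\mathbf Y_{[2]}=L_2$, and $C>s$.*

The rank conditions are those that [1, Thm. 3.2] places on the MSI. The condition $C>s$ says that some spectral component is invisible in the MSI.

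### 2.3 AGK

An AGK has odd size $\phi$ and a positive definite $2\times2$ precision matrix $\mathbf\Lambda$. With $\varepsilon=-\Lambda_{12}$, it is
$$\mathbf\Phi_\varepsilon[l,l']=e^{-\Lambda_{11}l^2/2}\,e^{-\Lambda_{22}l'^2/2}\,e^{\varepsilon ll'},\qquad |l|,|l'|\le(\phi-1)/2.\tag{2.2}$$
We omit the normalizing factor, which has a positive limit as $\varepsilon\to0$. The kernel is separable for $\varepsilon=0$. Otherwise it is a diagonally scaled Vandermonde matrix and has rank $\phi$.

### 2.4 The Critical Fraction

Recovery on all of $\{\mathbf U_1\mathbf G\mathbf U_2^T\}$ requires $L_1L_2\le m_1m_2$. Equivalently, the interval $[L_1/m_1,\,m_2/L_2]$ must be nonempty.

The Stern–Brocot search [17] starts from the endpoints $0/1$ and $1/0$. From endpoints $b/a<b'/a'$ it forms the mediant $(b+b')/(a+a')$. If the mediant lies outside the interval, it replaces the endpoint on the same side. The search ends when a mediant lands in the interval.

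**Definition 2.1 (Critical Fraction).** *The critical fraction $\tau$ is the first mediant that lies in $[L_1/m_1,\,m_2/L_2]$.*

Among all fractions in the interval, $\tau$ has both the least numerator and the least denominator. The path of the search depends only on $\tau$.

## 3 Noise Gain Under Non-Separable Blurring

### 3.1 The Minimax Noise Gain

**Definition 3.1 (Noise Gain).** *The noise gain is*
$$\kappa(\mathbf\Phi)=\sup_{\mathbf G\ne\mathbf 0}\frac{\|\mathbf U_1\mathbf G\mathbf U_2^T\|_F}{\|\mathsf D_{\mathbf\Phi}(\mathbf U_1\mathbf G\mathbf U_2^T)\|_F}\in(0,\infty].$$

A standard two-point argument shows that this quantity limits every algorithm.

**Proposition 3.1.** *Under Asm. 2.1, suppose that $\mathcal Y$ is known exactly and that the HSI is known up to an error of norm at most $\nu>0$. Over all SRIs of Tucker rank at most $(L_1,L_2,C)$ with MSI $\mathcal Y$, the least worst-case error of an estimator is $\nu\,\kappa(\mathbf\Phi)$.*

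### 3.2 Weighted Sums of Kronecker Products

Fix real weights $0=w_1\le w_2\le\dots\le w_k$. We work with finite sums $\sum_tc_tz^t$ that have real exponents and integer coefficients. For such a sum $a$, put $\bar a(z)=a(1/z)$ and $|a|=a(1)$. Let $\operatorname{ord}a$ be its least exponent.

A *graded size* is a pair $u=(a_u,b_u)$ of such sums with nonnegative coefficients. Its *size* is $|u|=(|a_u|,|b_u|)$, and its *slope* is $|b_u|/|a_u|$. Define
$$\chi(e,f)=W\,a_e\bar b_f-a_e\bar a_f-b_e\bar b_f,\qquad W=\sum_{r=1}^kz^{w_r}.\tag{3.1}$$

**Algorithm 1: Weighted Stern–Brocot Recursion**

**Input:** weights $w$ and a positive fraction $\tau$. **Output:** the exponent $\Gamma_w(\tau)$.

Set $e\leftarrow(1,0)$, $f\leftarrow(0,1)$, and $\omega\leftarrow0$. Repeat the following pass.

1. If $\chi(e,f)=0$, set $\omega\leftarrow\infty$ and return $\omega$.
2. Set $\Delta\leftarrow\operatorname{ord}\chi(e,f)$, then $f\leftarrow z^\Delta f$ and $\omega\leftarrow\omega+\Delta$.
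3. Set $g\leftarrow e+f$. If the slope of $g$ is $\tau$, return $\omega$.
4. If the slope of $g$ is less than $\tau$, set $e\leftarrow g$. Otherwise set $f\leftarrow g$.

The slopes follow the search of Sec. 2.4, so the algorithm terminates. Let $\omega_t$ be the value of $\omega$ at the end of pass $t$. With $e$ and $f$ as at the start of that pass, put
$$N_t=\big(|a_e|L_1-|b_e|m_1\big)\big(|b_f|L_2-|a_f|m_2\big).$$
If $t$ is the last pass, put $N_{t+1}=0$. When $\tau$ is the critical fraction, these numbers decrease from $N_1=L_1L_2$ to $0$.

**Theorem 3.1.** *Let $L_1L_2\le m_1m_2$, and run Alg. 1 on the critical fraction $\tau$. For almost every choice of $\mathbf A_r\in\mathbb R^{m_1\times L_1}$ and $\mathbf B_r\in\mathbb R^{L_2\times m_2}$, the map*
$$\mathsf T_\varepsilon(\mathbf G)=\sum_{r=1}^k\varepsilon^{w_r}\mathbf A_r\mathbf G\mathbf B_r$$
*has the following property as $\varepsilon\downarrow0$. For $N_{t+1}<j\le N_t$, its $j$-th smallest singular value is $\asymp\varepsilon^{\omega_t}$. In particular,*
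$$\sigma_{\min}(\mathsf T_\varepsilon)\asymp\varepsilon^{\Gamma_w(\tau)}.$$
*The same holds if the factors depend on $\varepsilon$ and converge to such a choice. If $\Gamma_w(\tau)=\infty$, no choice of factors makes the map injective.*

### 3.3 Kernels No Wider Than the Downsampling Factor

Because the weights are arbitrary, Thm. 3.1 also yields a statement about a single kernel, with no limit involved.

**Theorem 3.2.** *Fix $d$, $m_i$, and $L_i\le dm_i$ with $L_1L_2\le m_1m_2$, and fix $\delta>0$. There is a constant $K$ with the following property. Let $\mathbf\Phi\ne\mathbf0$ be any kernel of size $\phi\le d$. Let its nonzero singular values be $\sigma_1\ge\dots\ge\sigma_k$, and put $w_r=\ln(\sigma_1/\sigma_r)$. If the column spaces of $\mathbf U_1$ and $\mathbf U_2$ are independent and uniformly distributed, then, with probability at least $1-\delta$,*
$$K^{-1}e^{\Gamma_w(\tau)}\le\sigma_1\,\kappa(\mathbf\Phi)\le K\,e^{\Gamma_w(\tau)}.$$

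### 3.4 Nearly Separable AGKs

Write $\Gamma_k$ for $\Gamma_w$ with $w=(0,1,\dots,k-1)$.

**Theorem 3.3.** *Fix $d$, an odd $\phi$, and dimensions $m_i$ and $L_i\le dm_i$ with $L_1L_2\le m_1m_2$. Let $k$ be the largest odd integer not exceeding $\min(\phi,d)$. Fix $\Lambda_{11},\Lambda_{22}>0$, excluding finitely many values of each if $k+\phi>2d$. For almost every $\mathbf U_1,\mathbf U_2$, the following hold as $\varepsilon\to0$.*

1. *If $\phi\le d$ or $\Gamma_k(\tau)<k$, then $\kappa(\mathbf\Phi_\varepsilon)\asymp|\varepsilon|^{-\Gamma_k(\tau)}$.*
2. *Otherwise, $\kappa(\mathbf\Phi_\varepsilon)\ge c\,|\varepsilon|^{-k}$ for some $c>0$.*

We have $\tau=1$ exactly when $L_1\le m_1$ and $L_2\le m_2$, and $\Gamma_k(1)=0$. In the setting of Thm. 3.3, the ranks allowed in [1] can therefore be raised to the separable rank limit while the gain stays bounded. The next section describes the cost of going further.

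## 4 Evaluating the Exponent

### 4.1 Closed Forms

Exchanging the two spatial axes shows that $\Gamma_w(1/\tau)=\Gamma_w(\tau)$, so we consider $\tau\ge1$. A *word* is a nonempty sequence $(r_1,\dots,r_l)$ with entries in $\{2,\dots,k\}$. Its *weight* is $w_{r_1}+\dots+w_{r_l}$.

**Proposition 4.1.** *For arbitrary weights, the following hold.*

1. *For an integer $n\le k$, we have $\Gamma_w(n)=w_n$. For an integer $n>k$, we have $\Gamma_w(n)=\infty$.*
2. *If $k\ge2$, then $\Gamma_w(1+1/n)$ is the $n$-th smallest weight of a word, counted with multiplicity.*
3. *If $\tau+1/\tau\le k$, then $\Gamma_w(\tau)<\infty$.*

In Thm. 3.2, the gain is thus of order $1/\sigma_n$ when $\tau=n$. When $\tau=3/2$, it is of order $1/\max(\sigma_2^2/\sigma_1,\ \sigma_3)$. Two terms already give exact recovery when $\tau=1+1/n$, but with only two terms the gain is of order $\sigma_1^{n-1}/\sigma_2^n$.

**Corollary 4.1.** *If $L_1>m_1$ and $L_1L_2\le m_1m_2$, then*
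$$\Gamma_k(\tau)\ge\left\lceil\log_2\frac{m_2}{m_2-L_2}\right\rceil .$$
*Let $n=\lceil L_2/(m_2-L_2)\rceil$. Equality holds if $L_1/m_1\le1+1/n$ and $n<2^{k-1}$.*

For an $m\times m$ HSI with $2\le m\le2^{k-1}$, changing the ranks from $(m,m)$ to $(m+1,m-1)$ removes one unknown per band. Yet it raises the exponent from $0$ to $\lceil\log_2m\rceil$.

### 4.2 The Worst Case

**Proposition 4.2.** *Let $\tau=b/a>1$ be in lowest terms, and let $h$ be an integer with $\tau+1/\tau<h\le k$. Then*
$$\Gamma_k(\tau)\le(h-1)\left(1+\frac{2\ln b}{\ln h-\ln(\tau+1/\tau)}\right).$$

**Corollary 4.2.** *Let $k\ge3$. Over all dimensions with $m_1<L_1\le2m_1$ and $L_1L_2\le(1-\rho)m_1m_2$, the maximum of $\Gamma_k(\tau)$ is $\Theta(\log(1/\rho))$ as $\rho\to0$.*

## 5 Worked Examples

### 5.1 Running the Recursion

The simulations of [1] use $\phi=9$, $d=8$, and $m_1=m_2=32$. Hence $k=7$ and $k+\phi=2d$, so Thm. 3.3 applies to all widths. Table 1 shows the first passes for a fraction between $1$ and $4/3$.

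**Table 1.** The first five passes of Alg. 1 with $W=1+z+\dots+z^6$.

| $e$ | $f$ before step 2 | $\chi(e,f)$ | Mediant | $\omega_t$ |
|---|---|---|---|---|
| $(1,0)$ | $(0,1)$ | $1+\cdots$ | $1$ | 0 |
| $(1,1)$ | $(0,1)$ | $z+\cdots$ | $2$ | 1 |
| $(1,1)$ | $(1,\ 1+z)$ | $2z+\cdots$ | $3/2$ | 2 |
| $(1,1)$ | $(1+z,\ 1+z+z^2)$ | $1+\cdots$ | $4/3$ | 2 |
| $(1,1)$ | $(2+z,\ 2+z+z^2)$ | $4z+\cdots$ | $5/4$ | 3 |

For $\tau=11/8$, the first four passes are the same, and then $e=(2+z,\,2+z+z^2)$. The mediant $7/5$ has $\chi=1+\cdots$, and the mediant $11/8$ has $\chi=13z+\cdots$. Thus $\Gamma_7(7/5)=2$ and $\Gamma_7(11/8)=3$.

### 5.2 Noise Gains

Table 2 lists several gains. The number of unknowns is a poor guide: the pair $(64,16)$ uses all 1024 HSI pixels, but has a smaller exponent than $(33,25)$.

**Table 2.** Noise gain for $\phi=9$, $d=8$, $m_1=m_2=32$, and almost every $\mathbf U_1,\mathbf U_2$.

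| $(L_1,L_2)$ | $L_1L_2$ | $\tau$ | Exponent of $1/\lvert\varepsilon\rvert$ |
|---|---|---|---|
| $(32,32)$ | 1024 | $1$ | 0 |
| $(64,16)$ | 1024 | $2$ | 1 |
| $(48,21)$ | 1008 | $3/2$ | 2 |
| $(42,24)$ | 1008 | $4/3$ | 2 |
| $(44,23)$ | 1012 | $11/8$ | 3 |
| $(33,25)$ | 825 | $5/4$ | 3 |
| $(33,29)$ | 957 | $11/10$ | 4 |
| $(33,31)$ | 1023 | $32/31$ | 5 |

For $(33,31)$, there are 992 singular values of order $1$. There are also $1,2,4,8,16$ singular values of orders $|\varepsilon|,|\varepsilon|^2,\dots,|\varepsilon|^5$, respectively.

## 6 Conclusion

We determined how far the Tucker ranks in the recovery theorem of [1] can be raised for a given order of noise amplification. Under the conditions of Thm. 3.3, the gain of a nearly separable AGK is bounded up to the separable rank limit. Beyond that limit, every estimator pays a power of $1/|\varepsilon|$, and the exponent is read from the simplest fraction between $L_1/m_1$ and $m_2/L_2$.

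These results give orders of magnitude. The constants depend on the dimensions and are not computed. For AGKs wider than the downsampling factor, exponents at or above the cutoff $k$ remain undetermined.

## 7 Supplemental Material

In Secs. 7.1–7.3, matrices are complex. A property holds *generically* if it holds on a nonempty Zariski-open subset of the vector space in question. Finitely many generic properties hold simultaneously. A lower bound on the rank of a polynomial matrix holds generically once it holds at one point.

### 7.1 Systems and Semi-Invariants

We use two published facts. Consider a finite directed multigraph in which every arrow $\alpha$ goes from a source $y$ to a sink $x$. Give each vertex $v$ a dimension $n_v\ge1$. A *representation* $V$ assigns a matrix $\mathbf V_\alpha\in\mathbb C^{n_x\times n_y}$ to each arrow.

Let $\theta_v\ge0$ be integers with $\sum_yn_y\theta_y=\sum_xn_x\theta_x$. A family $Z$ has *format* $\theta$ if it assigns a matrix $\mathbf Z_\alpha\in\mathbb C^{\theta_y\times\theta_x}$ to each arrow. Then $V$ and $Z$ define a map between spaces of equal dimension,
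$$(\mathbf G_y)_y\longmapsto\Big(\sum_{\alpha:\,y\to x}\mathbf V_\alpha\mathbf G_y\mathbf Z_\alpha\Big)_x,\qquad\mathbf G_y\in\mathbb C^{n_y\times\theta_y}.\tag{7.1}$$

**Theorem 7.1 ([8]–[11]).**

1. *Suppose that $\sum_y\theta_y\dim V'_y\le\sum_x\theta_x\dim V'_x$ for every family of subspaces $V'_v\subseteq\mathbb C^{n_v}$ with $\mathbf V_\alpha V'_y\subseteq V'_x$ for all arrows. Then (7.1) is invertible for this $V$ and some $Z$ of format $c\theta$, for some integer $c\ge1$.*
2. *If (7.1) is invertible for some $V$ and some $Z$ of format $c\theta$, where $c\ge1$, then it is invertible for some representation of the same dimensions and some $Z$ of format $\theta$.*

Indeed, the determinants of (7.1) span the semi-invariants of the corresponding weight [9]–[11]. Given this, part 1 is King's criterion [8], and part 2 is the saturation theorem of Derksen and Weyman [9, Thm. 3].

A *system* of size $(a,b)$ is a $k$-tuple $A=(\mathbf A_r)$ of $a\times b$ matrices. Two systems are *equivalent* if they differ by changes of basis in $\mathbb C^a$ and $\mathbb C^b$. A *subsystem* is a pair of subspaces $V\subseteq\mathbb C^a$ and $U\subseteq\mathbb C^b$ with $\mathbf A_rU\subseteq V$ for all $r$. Its size is $(\dim V,\dim U)$. The system is *semistable* if $a\dim U\le b\dim V$ for every subsystem.

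For systems $A$ and $B$, let $\mathsf T(A,B)$ be the map $\mathbf G\mapsto\sum_r\mathbf A_r\mathbf G\mathbf B_r$. Its entry in row $(i,j)$ and column $(p,q)$ is
$$\sum_r\mathbf A_r[i,p]\,\mathbf B_r[q,j].\tag{7.2}$$
We use three consequences of this definition.

- The map $\mathsf T$ distributes over direct sums in both arguments.
- The matrix $\mathsf T(B,A)$ is the transpose of $\mathsf T(A,B)$, with each index pair reversed.
- If $A$ and $B$ have the same size and $\mathsf T(A,B)$ is injective, then $A$ is semistable. To see this, restrict the map to matrices $\mathbf G$ whose columns lie in $U$.

A graded size $u$ assigns degrees to the rows $i$ and columns $p$ of a system, through $a_u=\sum_iz^{\deg i}$ and $b_u=\sum_pz^{\deg p}$. Give the entry $\mathbf A_r[i,p]$ the degree
$$w_r+\deg i-\deg p.\tag{7.3}$$
The system is *filtered* if its entries of negative degree vanish. It is *graded* if all its entries of nonzero degree vanish.

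For graded systems $E,F$ of graded sizes $e,f$, define
$$\partial_{E,F}(\mathbf P,\mathbf Q)=(\mathbf P\mathbf F_r-\mathbf E_r\mathbf Q)_{r=1}^k.$$
Give each entry of $\mathbf P$ and $\mathbf Q$ the degree of its row index minus the degree of its column index. Grade the target by (7.3). Then $\partial_{E,F}$ preserves degrees. The coefficient of $z^t$ in $\chi(e,f)$ is the dimension of the target in degree $t$ minus that of the source.

Call a graded system $X$ *attracting* if $\partial_{X,X}$ is surjective in every negative degree. For a direct sum, this is the same condition on $\partial$ for every ordered pair of summands. Hence, if $E\oplus F$ is attracting, so is every sum $E^{\oplus x}\oplus F^{\oplus y}$.

**Lemma 7.1.** *If an attracting system of graded size $u$ exists, then the systems equivalent to a filtered system of graded size $u$ contain a nonempty Euclidean-open set.*

*Proof.* Let $X$ be attracting. Consider the map $(\mathbf P,\mathbf Q,A)\mapsto(\mathbf P\mathbf A_r\mathbf Q^{-1})_r$, where $A$ is filtered. Its derivative at $(\mathbf I,\mathbf I,X)$ is $\partial_{X,X}(\dot{\mathbf P},\dot{\mathbf Q})+\dot A$. The first term covers the negative degrees, and the second covers the others. The map is therefore a submersion at this point. ∎

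### 7.2 The Invariant of Alg. 1

Call $(e,f,\omega)$ *admissible* if the following hold for generic graded systems $E,E'$ of graded size $e$ and $F,F'$ of graded size $f$.

- **(P1)** We have $|a_e||b_f|-|b_e||a_f|=1$, and all exponents in $e$ and $f$ lie in $[0,\omega]$.
- **(P2)** The maps $\mathsf T(E,E')$ and $\mathsf T(F,F')$ are invertible.
- **(P3)** The matrix $\mathsf T(F,E')$ becomes invertible after deletion of one fixed column $(p,q)$ with $\deg p=\omega$ and $\deg q=0$.
- **(P4)** The system $E\oplus F$ is attracting.

A $0\times0$ matrix counts as invertible. The initial triple $((1,0),(0,1),0)$ is admissible. Here $\mathsf T(F,E')$ has one column and no rows. The only nonzero target in (P4) is that of $\partial_{E,F}$, and it lies in the degrees $w_r\ge0$.

**Lemma 7.2.** *Let $(e,f,\omega)$ be admissible, and let $E,F$ be generic. Then $\partial_{E,F}$ is injective. If $\Xi=(\mathbf\Xi_r)$ is not in its image, then the system $M$ with*
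$$\mathbf M_r=\begin{bmatrix}\mathbf E_r&\mathbf\Xi_r\\ \mathbf 0&\mathbf F_r\end{bmatrix}$$
*is semistable.*

*Proof.* By (P1), every $(x,y)\in\mathbb Z^2$ equals $\lambda|e|+\mu|f|$ with the integers
$$\lambda=|b_f|x-|a_f|y,\qquad\mu=|a_e|y-|b_e|x.$$
A nonzero vector with nonnegative entries has $\lambda\ge1$ or $\mu\ge1$. By (P2), both $E$ and $F$ are semistable. Thus the size of a subsystem of $E$ has $\mu\le0$, and the size of a subsystem of $F$ has $\lambda\ge0$.

Suppose that $\mathbf P\mathbf F_r=\mathbf E_r\mathbf Q$ for all $r$. The images of $\mathbf P$ and $\mathbf Q$ form a subsystem of $E$, and their kernels form a subsystem of $F$. Hence $(\operatorname{rank}\mathbf P,\operatorname{rank}\mathbf Q)$ has $\mu\le0$ and $\lambda\le0$, so it is zero. This proves injectivity.

Semistability of $M$ means that every subsystem $N$ has $\mu-\lambda\le0$. The size of $N$ is the sum of the sizes of $N'=N\cap E$ and of the image $N''$ of $N$ in $F$.

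- If $N'\ne0$, then its size has $\mu\le0$ and $\lambda\ge1$. It contributes at most $-1$ to $\mu-\lambda$.
- If $N''\ne F$, then its size has $\lambda\ge0$, and $-\lambda|e|+(1-\mu)|f|$ is nonnegative and nonzero. Thus $\mu\le0$, and it contributes at most $0$.
- If $N''=F$, it contributes $1$.

A violation therefore requires $N'=0$ and $N''=F$. In that case $N$ is the graph of a pair $(\mathbf P,\mathbf Q)$ with $\mathbf E_r\mathbf Q+\mathbf\Xi_r=\mathbf P\mathbf F_r$. This puts $\Xi$ in the image of $\partial_{E,F}$, a contradiction. ∎

**Lemma 7.3.** *Let $(e,f,\omega)$ be admissible.*

1. *If $\chi(e,f)=0$, then $(e,z^\Delta f,\omega+\Delta)$ is admissible for every $\Delta\ge0$.*
2. *Otherwise, $\Delta=\operatorname{ord}\chi(e,f)\ge0$. Put $\tilde f=z^\Delta f$, $\tilde\omega=\omega+\Delta$, and $g=e+\tilde f$. Then $(e,\tilde f,\tilde\omega)$, $(e,g,\tilde\omega)$, and $(g,\tilde f,\tilde\omega)$ are admissible.*

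*Proof.* By Lemma 7.2, the coefficients of $\chi(e,f)$ are the dimensions of the graded pieces of the cokernel of $\partial_{E,F}$. By (P4), no negative exponent occurs.

Replacing $f$ by $z^\Delta f$ leaves the set of graded systems unchanged and preserves (P1)–(P3), with $\omega+\Delta$ in place of $\omega$. It raises the degrees in $\partial_{F,E}$ by $\Delta$ and lowers those in $\partial_{E,F}$ by $\Delta$. It does not change those in $\partial_{E,E}$ or $\partial_{F,F}$. So (P4) is preserved if the cokernel of $\partial_{E,F}$ vanished in all degrees below $\Delta$. This proves part 1 and the admissibility of $(e,\tilde f,\tilde\omega)$.

For the two triples that contain $g$, property (P1) is immediate. Properties (P3) and (P4) follow by specializing the system of graded size $g$ to a direct sum of systems of graded sizes $e$ and $\tilde f$. It remains to prove that $\mathsf T(M,M')$ is invertible for generic graded $M,M'$ of graded size $g$.

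After the shift, the cokernel of $\partial_{E,F}$ is nonzero in degree $0$. Choose $\Xi$ of degree $0$ outside the image. The system $M$ of Lemma 7.2 is then graded, of graded size $g$, and semistable.

Apply Thm. 7.1(1) to the graph with one source, one sink, and $k$ arrows. It gives an integer $c\ge1$ such that $\mathsf T(M,B)$ is invertible for some system $B$ of size $c|g|$. The set of such $B$ is Zariski-open and closed under equivalence. By Lemma 7.1, applied to $(E\oplus F)^{\oplus c}$, we may take $B$ to be filtered, of graded size $cg$.

A nonzero term $\mathbf M_r[i,p]\,\mathbf B_r[q,j]$ in (7.2) now requires
$$\deg p-\deg i=w_r\ge\deg j-\deg q.$$
Group the rows by $\deg i+\deg j$ and the columns by $\deg p+\deg q$. Then $\mathsf T(M,B)$ is block triangular. The sizes of the row groups and of the column groups are both given by the coefficients of $c\,a_gb_g$. The diagonal blocks are therefore square, and so each is invertible. They involve only the entries of $B$ of degree $0$.

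Consider the graph whose sources are the column degrees $y$ of $g$ and whose sinks are its row degrees $x$. It has one arrow $y\to x$ for each $r$ with $w_r=y-x$. Its representations are exactly the graded systems of graded size $g$.

The diagonal block of total degree $t$ is the map (7.1) for this graph, in the format $c\theta^{(t)}$. Here $\theta^{(t)}_y$ is the coefficient of $z^{t-y}$ in $a_g$, and $\theta^{(t)}_x$ is the coefficient of $z^{t-x}$ in $b_g$. The matrix $\mathbf Z_\alpha$ is the block of $\mathbf B_r$ with row degree $t-y$ and column degree $t-x$.

For fixed $t$, distinct arrows use disjoint blocks. Thus every family of format $\theta^{(t)}$ comes from a graded system $M'$ of graded size $g$. By Thm. 7.1(2), the block of total degree $t$ in $\mathsf T(M,M')$ is invertible for some graded pair $M,M'$, and hence generically. For graded pairs, $\mathsf T(M,M')$ is block diagonal with finitely many blocks. It is therefore generically invertible. ∎

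### 7.3 Proof of Thm. 3.1

Let $A$ have size $(m_1,L_1)$ and let $B$ have size $(L_2,m_2)$. Expand the matrix of $j\times j$ minors of $\mathsf T_\varepsilon$ as a finite sum
$$\wedge^j\,\mathsf T_\varepsilon=\sum_t\varepsilon^tH_{j,t}(A,B),\tag{7.4}$$
where the $H_{j,t}$ are polynomial. Let $v_j$ be the least $t$ with $H_{j,t}\not\equiv0$, and let $v_j=\infty$ if there is none. Put $v_0=0$.

Let $\mathcal O$ be the set on which $H_{j,v_j}\ne0$ for every finite $v_j$. It is nonempty, Zariski-open, and closed under equivalence of $A$ and of $B$. In particular, it contains almost every real pair.

The spectral norm of (7.4) is the product of the $j$ largest singular values. On $\mathcal O$, the $j$-th largest singular value is therefore $\asymp\varepsilon^{v_j-v_{j-1}}$ when $v_j$ is finite. This remains true for factors that converge to a point of $\mathcal O$, because the terms of (7.4) with $t<v_j$ vanish identically. When $v_j=\infty$, that singular value is zero for all factors.

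Let $\gamma_1\ge\gamma_2\ge\cdots$ be these exponents, starting from the smallest singular value. We must show that $\gamma_j=\omega_t$ for $N_{t+1}<j\le N_t$.

**Lemma 7.4.** *Let $(e,f,\omega)$ be admissible. Suppose that*
$$(m_1,L_1)=x_1|e|+y_1|f|,\qquad(L_2,m_2)=x_2|e|+y_2|f|$$
*with nonnegative integers $x_i,y_i$, and put $u_i=x_ie+y_if$. Let $n_0$ be the least nullity of $\mathsf T(A,B)$ over graded systems of graded sizes $u_1,u_2$. Then*
$$\#\{j:\gamma_j>\omega\}\le n_0\le y_1x_2\le\#\{j:\gamma_j\ge\omega\}.$$

*Proof.* First take $A=E^{\oplus x_1}\oplus F^{\oplus y_1}$ and $B=E'^{\oplus x_2}\oplus F'^{\oplus y_2}$. Then $\mathsf T(A,B)$ is a direct sum of invertible blocks, $y_1x_2$ copies of $\mathsf T(F,E')$, and $x_1y_2$ copies of $\mathsf T(E,F')$. By (P3) and transposition, it becomes invertible after deletion of

- a set $\mathcal J$ of $y_1x_2$ columns $(p,q)$ with $\deg p-\deg q=\omega$, and
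- a set $\mathcal I$ of $x_1y_2$ rows $(i,j)$ with $\deg j-\deg i=\omega$.

Hence $n_0\le y_1x_2$, and the same submatrix is invertible for a generic graded pair.

By (P4) and Lemma 7.1, the set $\mathcal O$ contains a filtered pair of graded sizes $u_1,u_2$. It therefore contains a generic filtered pair $(A,B)$. Let $A^0,B^0$ be the parts of degree $0$, which form a generic graded pair.

For a term of (7.2), let $h_A,h_B\ge0$ be the degrees (7.3) of its two factors. Then
$$w_r=\frac{\deg j-\deg i}{2}+\frac{h_A+h_B}{2}+\frac{\deg p-\deg q}{2}.$$
It follows that $\mathsf T_\varepsilon=\mathbf\Theta_1\widetilde{\mathsf T}_\varepsilon\mathbf\Theta_2$, where
$$\mathbf\Theta_1=\operatorname{diag}\big(\varepsilon^{(\deg j-\deg i)/2}\big),\qquad\mathbf\Theta_2=\operatorname{diag}\big(\varepsilon^{(\deg p-\deg q)/2}\big),$$
and $\widetilde{\mathsf T}_\varepsilon\to\mathsf T(A^0,B^0)$ as $\varepsilon\downarrow0$.

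By (P1), every diagonal entry of $\mathbf\Theta_1$ and $\mathbf\Theta_2$ is at least $\varepsilon^{\omega/2}$. Each singular value of $\mathsf T_\varepsilon$ is thus at least $\varepsilon^\omega$ times the corresponding singular value of $\widetilde{\mathsf T}_\varepsilon$. The limit matrix has nullity $n_0$, which proves the first inequality.

For the last inequality, consider the vectors $\mathbf h$ for which $\widetilde{\mathsf T}_\varepsilon\mathbf h$ vanishes outside $\mathcal I$. For small $\varepsilon$, the submatrix outside $\mathcal I$ and $\mathcal J$ has a bounded inverse. These vectors therefore form a space of dimension $y_1x_2$, on which $\|\mathbf h\|=O(\|\mathbf h_{\mathcal J}\|)$. For $\mathbf G=\mathbf\Theta_2^{-1}\mathbf h$, we have
$$\|\mathbf G\|_F\ge\varepsilon^{-\omega/2}\|\mathbf h_{\mathcal J}\|,\qquad\|\mathsf T_\varepsilon(\mathbf G)\|_F=\varepsilon^{\omega/2}\|\widetilde{\mathsf T}_\varepsilon\mathbf h\|=O\big(\varepsilon^{\omega/2}\|\mathbf h_{\mathcal J}\|\big).$$
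By the min–max principle, at least $y_1x_2$ singular values are $O(\varepsilon^\omega)$. ∎

*Proof of Thm. 3.1.* By Lemma 7.3, every triple with finite $\omega$ that occurs in Alg. 1 is admissible. During pass $t$, the interval $[L_1/m_1,\,m_2/L_2]$ lies strictly between the slopes of $e$ and $f$. Hence Lemma 7.4 applies, with $y_1x_2=N_t>0$.

Applied after step 2, the lemma gives $\gamma_j\ge\omega_t$ for $j\le N_t$. If the algorithm instead stops in step 1, then Lemma 7.3(1) lets us apply it with arbitrarily large $\omega$. In that case $\gamma_j=\infty=\omega_t$ for $j\le N_t$.

If pass $t$ is not the last, apply Lemma 7.4 at the start of pass $t+1$, when $\omega$ still equals $\omega_t$. This gives $\gamma_j\le\omega_t$ for $j>N_{t+1}$.

Finally, suppose that pass $t$ ends in step 3. The slope of $g$ lies in the interval, so $x_1\ge y_1$ and $y_2\ge x_2$. Thus
$$u_1=(x_1-y_1)e+y_1g,\qquad u_2=x_2g+(y_2-x_2)f.$$
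Take the corresponding direct sums of generic graded systems, with $M,M'$ of graded size $g$. The resulting blocks are $\mathsf T(M,M')$, $\mathsf T(E,M')$, $\mathsf T(M,F')$, and $\mathsf T(E,F')$. The first is invertible by (P2). The others are injective by transposition of (P3), for the pairs $(e,g)$, $(g,f)$, and $(e,f)$. Hence $n_0=0$, and $\gamma_j\le\omega_t$ for all $j$. ∎

### 7.4 Proof of Prop. 3.1

Let $\mathcal Z'$ be any SRI in the class. For $i=1,2$, the column space of $\mathbf Z'_{[i]}$ contains that of $\mathbf Y_{[i]}$ and has dimension at most $L_i$. By Asm. 2.1, both spaces equal the column space of $\mathbf U_i$. Every band of $\mathcal Z'$ thus lies in the known space $\{\mathbf U_1\mathbf G\mathbf U_2^T\}$. Bandwise least squares on this space has error at most $\nu\kappa$.

Conversely, since $C>s$, the column space of $\mathbf U_3$ contains a unit vector $\mathbf n$ with $\mathbf R\mathbf n=\mathbf0$. Take $\mathbf Z=\mathbf U_1\mathbf G\mathbf U_2^T$ with $\|\mathsf D_{\mathbf\Phi}(\mathbf Z)\|_F\le\nu$, and let $\circ$ denote the outer product. Both tensors $\mathcal Z\pm\mathbf Z\circ\mathbf n$ belong to the class, and both are consistent with the observation $\mathcal X$. Any estimator has error at least $\|\mathbf Z\|_F$ on one of them. The supremum of $\|\mathbf Z\|_F$ is $\nu\kappa$. ∎

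### 7.5 Proof of Thm. 3.2

We may scale the kernel so that $\sigma_1=1$. We may also fix $k$, since $k\le d$. Generate the subspaces by matrices $\mathbf U_1,\mathbf U_2$ with independent standard Gaussian entries, and use the singular value decomposition of $\mathbf\Phi$ in (2.1).

Since $\phi\le d$, the sampling windows are disjoint. The stack of the matrices $\mathbf P_1(\mathbf u_r)$ therefore has orthonormal rows, and so does the stack of the $\mathbf P_2(\mathbf v_r)$. Thus the entries of $A$ and $B$ are independent standard Gaussians for every kernel.

Let $\mathsf T(\mathbf G)=\sum_r\sigma_r\mathbf A_r\mathbf G\mathbf B_r$. If $\Gamma_w(\tau)=\infty$, then $\kappa=\infty$ by Thm. 3.1, so assume that it is finite. The product $\kappa\,\sigma_{\min}(\mathsf T)$ lies between $\sigma_{\min}(\mathbf U_1)\sigma_{\min}(\mathbf U_2)$ and $\|\mathbf U_1\|\|\mathbf U_2\|$. These random bounds do not depend on the kernel, so it suffices to estimate $\sigma_{\min}(\mathsf T)$.

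Expand $\wedge^j\mathsf T=\sum_\mu\sigma^\mu H_\mu(A,B)$ over multi-indices $\mu$, keeping only the nonzero $H_\mu$. Each $H_\mu$ has degree $\mu_r$ in $\mathbf A_r$, so these polynomials are linearly independent. Consequently $v_j=\min_\mu\sum_r\mu_rw_r$, and
$$e^{v_j}\wedge^j\mathsf T=\sum_\mu c_\mu H_\mu=:H^c,\qquad c_\mu\in[0,1],\quad\max_\mu c_\mu=1.$$
The possible vectors $c$ lie in a compact set, and $H^c\ne0$ almost surely for each $c$ in that set.

We claim that $\sup_c\Pr(\|H^c\|<\eta)\to0$ as $\eta\to0$. Otherwise, there is a convergent sequence $c_n\to c$ with $\Pr(\|H^{c_n}\|<1/n)$ bounded away from zero. The reverse Fatou lemma then gives $\Pr(H^c=0)>0$, a contradiction. We also have $\|H^c\|\le\sum_\mu\|H_\mu\|$.

With any prescribed probability below one, $\|\wedge^j\mathsf T\|$ is thus within a kernel-independent factor of $e^{-v_j}$. Put $N=L_1L_2$. The result follows from
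$$\sigma_{\min}(\mathsf T)=\frac{\|\wedge^N\mathsf T\|}{\|\wedge^{N-1}\mathsf T\|},\qquad v_N-v_{N-1}=\Gamma_w(\tau).\qquad∎$$

### 7.6 Proof of Thm. 3.3

Expanding the last factor of (2.2) gives
$$\mathbf\Phi_\varepsilon=\sum_{r=1}^k\varepsilon^{r-1}\mathbf u_r\mathbf v_r^T+O(|\varepsilon|^k),\tag{7.5}$$
where $\mathbf u_r[l]=e^{-\Lambda_{11}l^2/2}\,l^{r-1}/(r-1)!$ and $\mathbf v_r[l]=e^{-\Lambda_{22}l^2/2}\,l^{r-1}$. For negative $\varepsilon$, absorb the signs into the $\mathbf u_r$.

We first show that the stack of $\mathbf P_1(\mathbf u_1),\dots,\mathbf P_1(\mathbf u_k)$ has full row rank. Put $\zeta=e^{-\Lambda_{11}/2}$. Let $\pi_c$ be the Lagrange polynomials for the $k$ integer nodes $c$ with $|c|\le(k-1)/2$. The vectors
$$\tilde{\mathbf u}_c[l]=\pi_c(l)\,\zeta^{l^2-c^2}$$
form another basis of the span of the $\mathbf u_r$. On the nodes, $\tilde{\mathbf u}_c$ is the indicator of $c$. Each remaining entry is a multiple of a positive power of $\zeta$.

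Stack the matrices $\mathbf P_1(\tilde{\mathbf u}_c)$ and keep the columns $dn+c'$, where $c'$ is a node. These $km_1$ columns are distinct because $k\le d$. The resulting determinant is a polynomial in $\zeta$, and the matrix is the identity at $\zeta=0$. It is therefore singular for at most finitely many $\Lambda_{11}$.

If $k+\phi\le2d$, then $|l-c'|<d$ for every tap $l$ and node $c'$. In this case the matrix is the identity for every $\zeta$. The same arguments apply to the second axis.

The linear map $(\mathbf U_1,\mathbf U_2)\mapsto(A,B)$ of (2.1) is thus surjective. Almost every $\mathbf U_1,\mathbf U_2$ therefore has full column rank and gives a pair in $\mathcal O$. For such factors, $1/\kappa\asymp\sigma_{\min}$ of the map (2.1).

By (7.5), this map differs from $\mathsf T_{|\varepsilon|}$ by $O(|\varepsilon|^k)$, and so do its singular values. Thm. 3.1 now gives part 2, as well as part 1 when $\Gamma_k(\tau)<k$.

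If $\phi\le d$, then $k=\phi$, and the $\mathbf u_r$ form a basis of $\mathbb R^\phi$. Expanding the remainder of (7.5) in this basis gives the exact identity
$$\mathbf\Phi_\varepsilon=\sum_{r=1}^k\varepsilon^{r-1}\mathbf u_r\mathbf v_r(\varepsilon)^T,\qquad\mathbf v_r(\varepsilon)\to\mathbf v_r.$$
Thm. 3.1, for converging factors, completes the proof. ∎

### 7.7 Proofs of Prop. 4.1 and Cor. 4.1

*Proof of Prop. 4.1.* For part 1, induction shows that the state after passing the mediant $n$ is
$$e=\Big(1,\ \sum_{r\le n}z^{w_r}\Big),\qquad f=(0,z^{w_n}),\qquad\omega=w_n.$$
Indeed, this state has $\chi(e,f)=z^{-w_n}\sum_{r>n}z^{w_r}$, which vanishes when $n=k$.

For part 2, put $t_n=\Gamma_w(1+1/n)$, $t_0=0$, and $\Sigma_n=\sum_{l=1}^nz^{t_l}$. Along the mediants $2,3/2,4/3,\dots$, we always have $e=(1,1)$. After the $n$-th of them, induction gives
$$\bar a_f=z^{-t_n}\Sigma_n,\qquad\bar b_f=z^{-t_n}(1+\Sigma_n).$$
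By (3.1), it follows that
$$t_{n+1}=\operatorname{ord}\big[(W-1)(1+\Sigma_n)-\Sigma_n\big].$$
Suppose that $\Sigma_n$ enumerates a set of $n$ lightest words that is closed under taking nonempty prefixes. The bracket enumerates the words outside this set that extend one of its members, or the empty word, by one letter. Every word outside the set has such a word as a prefix. The least weight in the bracket is therefore the least remaining weight, and adding a word of that weight continues the induction. This is the greedy rule of Tunstall coding [18].

For part 3, suppose that $\chi(e,f)=0$. Setting $z=1$ gives
$$k=\frac{|b_e|}{|a_e|}+\frac{|a_f|}{|b_f|}<\tau+\frac1\tau.\qquad∎$$

*Proof of Cor. 4.1.* The integer $n$ is the least one with $1+1/n\le m_2/L_2$. Since $1<\tau\le m_2/L_2$, the search for $\tau$ visits $1+1/n$. It ends there if $L_1/m_1\le1+1/n$. All shifts are nonnegative by Lemma 7.3, so $\Gamma_k(\tau)\ge\Gamma_k(1+1/n)$.

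For $k=1$, this value is infinite. For $k\ge2$, words of weight $j$ are compositions of $j$ with parts at most $k-1$. There are at most $2^j-1$ words of weight at most $j$, with equality for $j\le k-1$. Hence $\Gamma_k(1+1/n)\ge\lceil\log_2(n+1)\rceil$, with equality if $n<2^{k-1}$. Finally, $n+1=\lceil m_2/(m_2-L_2)\rceil$. ∎

### 7.8 Proofs of Prop. 4.2 and Cor. 4.2

The first proof uses the expansion of generic systems, in the spirit of Reineke [19].

*Proof of Prop. 4.2.* By Prop. 4.1(3), the algorithm ends with a finite integer $\omega$ and a graded size $g$ with $|g|=(a,b)$. Let $\xi_y$ and $\eta_y$ be the fractions of its rows and columns, respectively, that have degree at least $y$.

There is a column of degree $\omega$ by (P3). There is also a column of degree $0$, since $e=(1,1)$ after the first pass and $e$ is never shifted. Hence
$$1/b\le\eta_y\le1-1/b\qquad(1\le y\le\omega).$$
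In a graded system, the rows and columns of degree less than $y$ span a subsystem. A generic graded system of graded size $g$ is semistable, so $\xi_y\le\eta_y$.

Let $h\le y\le\omega$, and write $\eta=\eta_y$, $\xi=\xi_{y-h+1}$, and $\eta'=\eta_{y-h+1}$. In a filtered system, the matrices $\mathbf A_1,\dots,\mathbf A_h$ map a subspace of dimension $b\eta$ into a subspace of dimension $a\xi$. By Lemma 7.1, all systems in some open set have such a pair of subspaces.

For fixed subspaces, this property imposes $h\,b\eta\,a(1-\xi)$ independent linear conditions. This number cannot exceed the dimension of the product of the two Grassmannians:
$$h\,ab\,\eta(1-\xi)\le b^2\eta(1-\eta)+a^2\xi(1-\xi).$$
Since $\xi\le\eta'$ and $\eta\le\eta'$, we obtain
$$h\le\tau\,\frac{1-\eta}{1-\eta'}+\frac1\tau\,\frac{\eta'}{\eta}\le\Big(\tau+\frac1\tau\Big)\frac{\eta'/(1-\eta')}{\eta/(1-\eta)}.$$
Each decrease of $y$ by $h-1$ thus multiplies $\eta_y/(1-\eta_y)$ by at least $h/(\tau+1/\tau)$. This quantity stays in $[1/b,b]$. Starting from $y=\omega$, we conclude that
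$$\left\lfloor\frac{\omega-1}{h-1}\right\rfloor\le\frac{2\ln b}{\ln h-\ln(\tau+1/\tau)},$$
which gives the stated bound. ∎

*Proof of Cor. 4.2.* The interval $[L_1/m_1,\,m_2/L_2]$ has length greater than $\rho$, so it contains a fraction with denominator $\lceil1/\rho\rceil$. Hence $\tau=b/a$ satisfies $1<\tau\le2$ and $b\le2\lceil1/\rho\rceil$. Prop. 4.2 with $h=3$ gives the upper bound.

For the lower bound, let $\rho\le1/4$ and $n=\lfloor1/(2\rho)\rfloor$. The dimensions $(m_1,L_1,m_2,L_2)=(2n,\,2n+1,\,n,\,n-1)$ satisfy the constraints. Cor. 4.1 gives $\Gamma_k(\tau)\ge\log_2n$. ∎

## References

[1] Y. Wang, W. Li, Y. Gui, Q. Du, and J. E. Fowler, "A generalized tensor formulation for hyperspectral image super-resolution under general spatial blurring," arXiv:2409.18731, 2024.

[2] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," *IEEE Trans. Signal Process.*, vol. 66, 2018.

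[3] C. Prévost, K. Usevich, P. Comon, and D. Brie, "Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[4] M. Ding, X. Fu, T.-Z. Huang, J. Wang, and X.-L. Zhao, "Hyperspectral super-resolution via interpretable block-term tensor modeling," arXiv:2006.10248, 2020.

[5] "Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability," arXiv:2512.19489, 2025.

[6] F. Gesmundo, V. Lysikov, and V. Steffan, "Quantum max-flow in the bridge graph," *Transform. Groups*, 2024; arXiv:2212.09794.

[7] I. Coskun, J. Huizenga, and J. Kopper, "The cohomology of general tensor products of vector bundles on $\mathbb P^2$," arXiv:2008.10695, 2020.

[8] A. D. King, "Moduli of representations of finite-dimensional algebras," *Quart. J. Math.*, vol. 45, 1994.

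[9] H. Derksen and J. Weyman, "Semi-invariants of quivers and saturation for Littlewood–Richardson coefficients," *J. Amer. Math. Soc.*, vol. 13, 2000.

[10] M. Domokos and A. N. Zubkov, "Semi-invariants of quivers as determinants," *Transform. Groups*, vol. 6, 2001.

[11] A. Schofield and M. Van den Bergh, "Semi-invariants of quivers for arbitrary dimension vectors," *Indag. Math.*, vol. 12, 2001.

[12] T. Weist, "Localization in quiver moduli spaces," *Represent. Theory*, vol. 17, 2013.

[13] M. Boos and H. Franzen, "Weight spaces and attracting sets for torus actions on quiver moduli," *Bull. London Math. Soc.*, vol. 54, 2022.

[14] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[15] S. Barthelmé and K. Usevich, "Spectral properties of kernel matrices in the flat limit," *SIAM J. Matrix Anal. Appl.*, vol. 42, 2021.

[16] S. Morier-Genoud and V. Ovsienko, "$q$-deformed rationals and $q$-continued fractions," *Forum Math. Sigma*, vol. 8, 2020.

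[17] R. L. Graham, D. E. Knuth, and O. Patashnik, *Concrete Mathematics*, 2nd ed. Addison-Wesley, 1994, Sec. 4.5.

[18] B. P. Tunstall, "Synthesis of noiseless compression codes," Ph.D. dissertation, Georgia Institute of Technology, 1967.

[19] M. Reineke, "Dimension expanders via quiver representations," *J. Comb. Algebra*, vol. 8, 2024.
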